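# A Non-convex $L_1$ Based Penalty with No Spurious Stationary Points for Super-resolving Few Point Sources on the Circle

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the recovery of at most $K$ point sources on the circle from their Fourier coefficients up to frequency $f_c$. When spikes of opposite sign lie far enough inside the Rayleigh length, the $L_1$ norm fails, and so do the nonconvex penalties $L_{1-2}$ and capped $L_1$ with a fixed cap. We construct a data-independent penalty on measures, the $L_1$ norm minus a convex function of $|x|$, that has no resolution limit. If $f_c\ge CK^2\log^3(2K)$ and the data are exact, the ground truth is its only directional stationary point under the measurement constraints, whatever the positions, signs and amplitudes of the spikes. From any feasible start, each exactly solved, gridless step of the difference of convex algorithm at least halves the penalty. Every Fourier coefficient of the iterates converges linearly, with constants independent of the separation. With noisy data, all stationary points of a regularized penalty have Fourier errors linear in the noise, although the amplification we prove is not minimax. An example shows that, for translation invariant penalties with band-limited weights, the underlying descent inequality requires $f_c$ to be of order at least $K^2$.

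**Keywords** Super-Resolution · Rayleigh Length · Stationary Points · Reweighted $L_1$ · Difference of Convex Algorithm (DCA)

## 1 Introduction

Super-resolution (SR) seeks details of an object that are finer than the instrument observing it can display. In the point source model, the object is a measure $x_g=\sum_{s\in S}c_s\delta_s$ on $\mathbb T=\mathbb R/\mathbb Z$, and the instrument records

$$b_k=\hat x_g(k):=\int_{\mathbb T}e^{-i2\pi kt}\,dx_g(t),\qquad |k|\le f_c. \tag{1}$$

We abbreviate (1) as $b=\mathcal F_nx_g$, where $n=2f_c+1$, and call a measure $x$ *feasible* if $\mathcal F_nx=b$. The Rayleigh length is $\lambda_c=1/f_c$.

Amplitudes lie in $\mathbb R^r$. The case $r=1$ gives signed sources, $r=2$ gives complex ones, and larger $r$ gives several channels with a common support. We write $|x|$ for the variation measure of $x$ with respect to the Euclidean norm, and $\|x\|_1=|x|(\mathbb T)$.

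The performance of $L_1$ minimization depends on the following quantity.

**Definition 1** (Minimum separation) Let $\triangle(S)$ be the smallest distance on $\mathbb T$ between two distinct points of $S$. The minimum separation factor is $\mathrm{MSF}=\triangle(S)/\lambda_c$.

**Theorem 1** [2, Theorem 1.2] *For complex amplitudes, if $f_c\ge128$ and $\mathrm{MSF}\ge2$, then $x_g$ is the only feasible measure of least $L_1$ norm.*

The factor 2 was lowered to 1.26 for large $f_c$ in [8]. It cannot be lowered to zero, since opposite spikes closer than $\lambda_c/2$ are not recovered [5]. Positive sources need no separation [4, 16]. Neither do algebraic methods such as Prony's, which recover $K$ spikes from exact data once $f_c\ge K$; see [1, 14] for the effect of noise. The difficulty is therefore specific to variational methods and signed sources.

Lou, Yin and Xin [13] proposed to overcome it with two nonconvex penalties, $L_{1-2}$ and capped $L_1$, minimized by the difference of convex algorithm (DCA). They observed gains over $L_1$ for $\mathrm{MSF}<1$. Their theory is local. It bounds the sparsity of local minimizers by $n$, with a non-flatness assumption for capped $L_1$, and it shows that DCA limits for $L_{1-2}$ are directional stationary (d-stationary). It does not relate those points to the ground truth. This leaves a basic question: is there an $L_1$ based penalty for which stationarity itself implies recovery, however far below the Rayleigh length the spikes lie?

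### 1.1 Our contributions

We answer this question for measures on the circle, when $K$ is at most $\sqrt{f_c}$ divided by a logarithmic factor. Let $K\ge2$ be a power of two that bounds the number of spikes. Except in Section 5, we assume

$$f_c\ge 2000\,K^2\log_2^3(2K). \tag{2}$$

We construct a penalty $R(x)=\|x\|_1-H(|x|)$, where $H$ is convex and depends only on $K$, and prove the following.

- With exact data, $x_g$ is the only d-stationary point of $R$ on the feasible set. From every other feasible point, one DCA step at least halves $R$ (Theorem 2).
- Every Fourier coefficient of the DCA iterates converges at the rate $2^{-k}$, with constants independent of the separation (Theorem 3).
- With noisy data, every d-stationary point of a regularized penalty has Fourier errors proportional to the noise level (Theorem 4).
- The exponent 2 in (2) is optimal for the descent inequality of Theorem 2, among all translation invariant penalties defined by band-limited weights (Theorem 5).

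To our knowledge, this is the first fixed sparsity penalty shown to have no spurious stationary points for signed sources at arbitrary separation. The result concerns a new penalty, not those of [13]. It does not cover $K$ proportional to $f_c$, and the iterates must be free to leave any fixed grid.

Section 2 recalls weighted $L_1$ minimization and earlier nonconvex methods. Section 3 defines the penalty and its DCA. Section 4 proves the recovery results, Section 5 gives two examples, and Section 6 concludes.

## 2 Review on $L_1$ and reweighted $L_1$ minimization

From now on $m=f_c$ and $z=e^{i2\pi t}$. Let $\mathcal T$ be the space of $\mathbb R^r$-valued trigonometric polynomials of degree at most $m$.

### 2.1 Weighted $L_1$ via SDP

Let $w$ be a positive continuous function on $\mathbb T$, and let $x$ be feasible. Then

$$\min_{\mathcal F_ny=b}\int w\,d|y|=\max\Big\{\int\eta\cdot dx:\ \eta\in\mathcal T,\ |\eta|\le w\Big\}. \tag{3}$$

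Indeed, the right side is the norm of the functional $\eta\mapsto\int\eta\cdot dx$ on $\mathcal T$ for the norm $\|\eta/w\|_\infty$. Its continuous extensions to $C(\mathbb T;\mathbb R^r)$ are exactly the feasible measures $y$, and they have norm $\int w\,d|y|$. The Hahn–Banach theorem gives (3).

If $r=1$ and $w$ is a trigonometric polynomial of degree at most $m$, the dual constraint says that the two polynomials $w\pm\eta$ are nonnegative. As in [2], problem (3) is then a semidefinite program (SDP).

### 2.2 Nonconvex penalties via reweighting

Linearizing a concave penalty produces a sequence of weighted convex problems [3, 7]. For $L_{1-2}$ and capped $L_1$, the linearization changes the cost only at the current spikes.

The closest precursor of our method is the reweighted atomic norm minimization of Yang and Xie [18], in which a log-determinant penalty produces smooth weights. They analyze global minimizers as a regularization parameter tends to zero and establish descent of the iteration, but they do not prove that it recovers the sources. Rational filter banks have also been used to adapt atomic norms to a chosen band [19].

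For nonconvex least squares in the spike parameters, basins of attraction are known under separation conditions [9, 17]. The method of [6] uses multiple initializations on an objective built from an estimated signal subspace.

## 3 Nonconvex $L_1$ based minimization via DCA

Write $K=2^{J-1}$, so that $J\ge2$. For each *level* $a=0,\dots,J-1$, set

$$L_a=20\cdot2^a-1,\qquad D_a=\frac{100J^2K^2}{2^a},\qquad v_a(t)=\frac{(1,z,\dots,z^{L_a})^T}{\sqrt{L_a+1}}.$$

Let $\mathcal W$ be the family of weights

$$w(t)=\prod_{a=0}^{J-1}\big(v_a(t)^*W_av_a(t)\big)^{D_a},\qquad W_a=W_a^*\succ0,\quad\det W_a=1. \tag{4}$$

These are positive trigonometric polynomials of degree at most $\ell:=\sum_aL_aD_a$. Since $\sum_a(L_a+1)D_a=2000J^3K^2$, assumption (2) gives $\ell+K\le m$. In particular,

$$q:=2\ell+K\le2m,\qquad q\le4000J^3K^2. \tag{5}$$

For a positive measure $\sigma$, define

$$\rho(\sigma)=\inf_{w\in\mathcal W}\int w\,d\sigma,$$

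and call $w$ *active at $\sigma$* if it attains the infimum. Our penalty is $R(x)=\rho(|x|)$, and the recovery problem is

$$\min R(x)\quad\text{s.t.}\quad\mathcal F_nx=b. \tag{6}$$

Taking every $W_a=I$ gives $w\equiv1$. Hence $0\le R(x)\le\|x\|_1$, and

$$R(x)=\|x\|_1-H(|x|),\qquad H(\sigma)=\sup_{w\in\mathcal W}\int(1-w)\,d\sigma,$$

where $H$ is convex. Like $L_{1-2}$, the penalty is homogeneous of degree one and translation invariant.

In the variables $(x,\sigma)$, with the convex constraint $|x|\le\sigma$, problem (6) minimizes the difference of convex functions $\sigma(\mathbb T)-H(\sigma)$. If $w$ is active at $\sigma$, then $1-w$ is a subgradient of $H$ there. The DCA is therefore

$$\begin{cases}w^k\in\mathcal W\text{ is active at }|x^k|,\\[2pt] x^{k+1}\in\arg\min\big\{\int w^k\,d|y|:\ \mathcal F_ny=b\big\}.\end{cases} \tag{7}$$

It starts from any feasible $x^0$, for instance an $L_1$ minimizer, and stops if $R(x^k)=0$.

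The second line of (7) is the convex problem (3). The first line is geodesically convex. Indeed, for Hermitian $X_a$, each factor in (4) is log-convex in $\tau$ along $W_a^{1/2}e^{\tau X_a}W_a^{1/2}$, and products and integrals preserve log-convexity. We assume throughout that both lines are solved exactly.

## 4 Theoretical properties

The argument has two parts. An active weight $w$ makes the measure $w|x|$ evenly spread in a geometry determined by $w$. Every dual polynomial can then be replaced by one that has the same values at the true spikes and is small away from them in that geometry. Together with (3), these facts give a feasible measure with half the weighted norm of $x$.

### 4.1 Active weights and global minimizers

Fix $w$ as in (4). By the Fejér–Riesz theorem, $v_a^*W_av_a=|E_a(z)|^2$ on the circle, where $E_a$ is a polynomial of degree at most $L_a$ with no zeros in the closed unit disk. Define the unit vectors and peak functions

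$$\gamma_a(t)=\frac{W_a^{1/2}v_a(t)}{E_a(z)},\qquad f_{a,s}(t)=\gamma_a(s)^*\gamma_a(t).$$

Thus $|f_{a,s}|\le1$ and $f_{a,s}(s)=1$. Part (c) below is the first-order condition familiar from Lewis's determinant normalization for subspaces of $L_p$ [12].

**Lemma 1**

*(a) Every $w\in\mathcal W$ satisfies $\int w\,dt\ge1$.*

*(b) If the support of $\sigma$ has more than $\sum_aL_a$ points, an active weight exists, and so $\rho(\sigma)>0$. If it has at most $K$ points, then $\rho(\sigma)=0$.*

*(c) If $w$ is active at $\sigma\ne0$, the probability measure $\nu=w\sigma/\int w\,d\sigma$ satisfies*

$$\int|f_{a,s}|^2\,d\nu=\frac1{L_a+1}\qquad\text{for all }a\text{ and all }s\in\mathbb T. \tag{8}$$

*Proof* (a) Jensen's inequality gives $\log(v_a^*W_av_a)\ge v_a^*(\log W_a)v_a$. The right side has integral $\log\det W_a/(L_a+1)=0$. Hence $\int\log w\,dt\ge0$, and $\int w\,dt\ge1$.

(b) For a nonzero positive semidefinite $W_a$, the function $v_a^*W_av_a$ has at most $L_a$ zeros. Under the first hypothesis, the integral of the product in (4) is therefore positive on the compact set of positive semidefinite tuples with all $\|W_a\|=1$. By homogeneity,

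$$\int w\,d\sigma\ge c\prod_a\|W_a\|^{D_a}$$

for some $c>0$. Since $\det W_a=1$ implies $\|W_a\|\ge1$, the sublevel sets are compact, and the infimum is attained.

Under the second hypothesis, let $\Pi$ be the orthogonal projection onto the span of the vectors $v_{J-1}(s)$, $s\in\operatorname{supp}\sigma$. Then $\Pi\ne I$. Take $W_{J-1}=\tau\Pi+\tau'(I-\Pi)$, with $\tau'$ chosen to make the determinant one, and take the other $W_a=I$. Then $w=\tau^{D_{J-1}}$ on the support. Let $\tau\to0$.

(c) For a traceless Hermitian $X$, differentiate $\int w\,d\sigma$ along $W_a^{1/2}e^{\tau X}W_a^{1/2}$ at $\tau=0$. This gives $\int\gamma_a^*X\gamma_a\,d\nu=0$. So $\int\gamma_a\gamma_a^*\,d\nu$ is a multiple of the identity, and its trace is one. ∎

A nonzero measure with $2m+1$ consecutive vanishing Fourier coefficients has at least $2m+2$ support points, by the Vandermonde determinant. With exact data, every feasible $x\ne x_g$ thus has at least $2m+2-K>\sum_aL_a$ support points. Lemma 1(b) gives

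$$R(x_g)=0<R(x)\qquad\text{for every feasible }x\ne x_g. \tag{9}$$

It also shows that (7) is well defined unless $x^k=x_g$.

### 4.2 Localization of dual polynomials

For a finite multiset $\mathcal Z$ in the open unit disk, let $\mathcal R(\mathcal Z)$ be the space of scalar, vector or matrix functions

$$\frac{P(z)}{\prod_{\zeta\in\mathcal Z}(1-\bar\zeta z)},\qquad\deg P\le|\mathcal Z|.$$

A product of members of $\mathcal R(\mathcal Z)$ and $\mathcal R(\mathcal Z')$ lies in $\mathcal R(\mathcal Z+\mathcal Z')$, where the sum adds multiplicities. We regard these functions also as functions of $t$.

The next lemma is a form of the Blaschke–Potapov factorization [15]. Its polynomial case is used in quantum signal processing [10]. We include the proof because we need to prescribe the order of the factors.

**Lemma 2** *Let $u\in\mathcal R(\mathcal Y_1+\dots+\mathcal Y_k)$ be vector valued, with $|u|=1$ on the circle. Then $u=M_1\cdots M_kv$, where $v$ is a constant unit vector and each $M_j\in\mathcal R(\mathcal Y_j)$ is unitary on the circle.*

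*Proof* It suffices to remove one arbitrarily chosen element $\zeta$ of the multiset, and then to use induction and group the factors. Let $d$ be the size of the multiset. Write $u=P/G$, where $G$ is the denominator above and $P=\sum_{j=0}^dP_jz^j$.

Put $P^\#(z)=z^d\,\overline{P(1/\bar z)}$, and define $G^\#$ likewise. The identity $(P^\#)^TP=G^\#G$ holds on the circle, hence everywhere. Since $G^\#(\zeta)=0$, the vector

$$y=\overline{P^\#(\zeta)}=\sum_jP_j\bar\zeta^{\,d-j}$$

is orthogonal to $P(\zeta)$. Let $\Pi$ be the orthogonal projection onto the span of $y$. Then $\Pi P(\zeta)=0$ and $(I-\Pi)y=0$, so

$$P_{\rm new}=\frac{(I-\Pi)P}{1-\bar\zeta z}+\frac{\Pi P}{z-\zeta}$$

is a polynomial of degree at most $d-1$. This includes the case $\zeta=0$, in which $y=P_d$. Finally,

$$u=\Big(I-\Pi+\frac{z-\zeta}{1-\bar\zeta z}\Pi\Big)\frac{P_{\rm new}}{G/(1-\bar\zeta z)},$$

and the first factor is unitary on the circle. ∎

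Halász [11] constructed polynomials of degree $p$ that equal one at the origin, vanish at a given point of the circle, and have supremum $1+O(1/p)$. The following lemma plays that role for noncommuting factors. It inserts a zero without increasing the degree.

**Lemma 3** *Let $p\ge3$, let $M_1,\dots,M_p\in\mathcal R(\mathcal Y)$ be unitary on the circle, and put $U=M_1\cdots M_p$. Let $F\in\mathcal R(\mathcal Y)$ be scalar, with $|F|\le1$ on the circle and $F(s)=1$. Then there is $Z\in\mathcal R(p\mathcal Y)$ with $Z(s)=0$ such that, in operator norm,*

$$\|Z(t)\|\le1+\frac{5|F(t)|}p\quad\text{for all }t, \tag{10}$$

$$\|Z(t)-U(t)\|\le\frac{10|F(t)|}p\quad\text{if }|F(t)|\le\tfrac12. \tag{11}$$

*Proof* For $0\le k\le l\le p$, freeze the factors $k+1,\dots,l$ at $s$, and multiply by one copy of $F$ for each frozen factor:

$$U_{kl}(t)=F(t)^{l-k}\,(M_1\cdots M_k)(t)\,(M_{k+1}\cdots M_l)(s)\,(M_{l+1}\cdots M_p)(t).$$

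Then $U_{kl}\in\mathcal R(p\mathcal Y)$, $U_{kk}=U$ and $U_{kl}(s)=U(s)$. For $0<\beta<1$, expand

$$h(\xi)=\frac{\beta-\xi}{\beta(1-\beta\xi)}=\sum_{j\ge0}h_j\xi^j,\qquad h_0=1,\quad h_j=-(1-\beta^2)\beta^{j-2}\ \ (j\ge1),$$

and set

$$Z=\frac1{p+1}\sum_{0\le k\le l\le p}h_{l-k}U_{kl}.$$

We first choose $\beta$. We have $Z(s)=(1-\phi(\beta))U(s)$, where

$$\phi(\beta)=\sum_{j=1}^p\Big(1-\frac j{p+1}\Big)(1-\beta^2)\beta^{j-2}\ \ge\ \frac{1+\beta}\beta\Big(1-\frac1{(p+1)(1-\beta)}\Big).$$

The inequality follows by extending the sum to infinity, which adds nonpositive terms. Thus $\phi(\frac{p-1}{p+1})\ge1$, while $\phi(1)=0$. Choose $\beta\in[\frac{p-1}{p+1},1)$ with $\phi(\beta)=1$. Then $Z(s)=0$, and

$$\frac{1-\beta^2}\beta\le\frac{4p}{p^2-1}\le\frac5p.$$

Since $\|U_{kl}(t)\|=|F(t)|^{l-k}$, for $|F(t)|\le\frac12$ we obtain

$$\|Z-U\|\le\sum_{j\ge1}|h_j||F|^j\le\frac5p\cdot\frac{|F|}{1-|F|},$$

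which proves (11).

For (10), fix $t$. Put $A_k=M_1\cdots M_k$, $A_0=I$ and $V_k=A_k(s)A_k(t)^{-1}$. The matrices $V_k$ are unitary, and

$$U_{kl}(t)=F(t)^{l-k}\,V_k^*V_l\,U(t).$$

Let $\mathbf V$ be the block column with entries $V_0,\dots,V_p$, divided by $\sqrt{p+1}$. It is an isometry. Let $\Sigma$ be the $(p+1)\times(p+1)$ matrix with ones on the first superdiagonal and zeros elsewhere. Then

$$Z(t)=\mathbf V^*\big(h(F(t)\Sigma)\otimes I\big)\mathbf V\,U(t).$$

The matrix $h(F(t)\Sigma)$ is a finite section of a Toeplitz operator, so its norm is at most the supremum of the symbol. Therefore

$$\|Z(t)\|\le\max_{|\xi|\le|F|}|h(\xi)|=\frac{\beta+|F|}{\beta(1+\beta|F|)}\le1+\frac{1-\beta^2}\beta|F|,$$

which proves (10). ∎

We will apply Lemma 3 once for each spike. The losses in (10) multiply inside a cluster, so a large cluster needs a large $p$. On the other hand, there are few large clusters, so they can use the coarser peak functions of a low level. The levels in (4) balance these two requirements.

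**Lemma 4** *Let $w$ be active at $\sigma\ne0$, and let $S\subset\mathbb T$ have at most $K$ points. For every $\eta\in\mathcal T$ with $|\eta|\le w$, there is $\tilde\eta\in\mathcal T$ such that*

$$\tilde\eta=\eta\ \text{ on }S,\qquad\int|\tilde\eta|\,d\sigma\le\frac12\int w\,d\sigma.$$

*Proof* Let $\nu$ be as in Lemma 1(c).

*Step 1: assign a level to each spike.* Define

$$d_a(t,s)=\max_{j\le a}\sqrt{1-|f_{j,s}(t)|^2}=\max_{j\le a}\big\|\gamma_j(t)\gamma_j(t)^*-\gamma_j(s)\gamma_j(s)^*\big\|.$$

These are pseudometrics, nondecreasing in $a$. By (8) and Markov's inequality, every closed $d_a$-ball of radius $3/4$ has $\nu$-measure at most

$$\frac{16}{7(L_a+1)}=\frac4{35\cdot2^a}. \tag{12}$$

Process $a=0,1,\dots,J-1$ in this order. While some closed $d_a$-ball of radius $3/8$, centered anywhere on $\mathbb T$, contains at least $K/2^a$ unassigned points of $S$, assign those points to level $a$ and record the center. At the last level the threshold is one, so every point is assigned. Let $S_a$ be the set of points of level $a$, and put

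$$\Omega=\bigcup_a\bigcup_{s\in S_a}\{t:\ d_a(t,s)\le3/8\}.$$

At most $2^a|S_a|/K$ centers are recorded at level $a$. The balls of radius $3/4$ about the recorded centers cover $\Omega$, so (12) gives

$$\nu(\Omega)\le4/35. \tag{13}$$

Moreover, for every $t$ and $a$,

$$\#\{s\in S_a:\ d_a(t,s)\le3/8\}\le2K/2^a. \tag{14}$$

This is trivial for $a=0$. For $a\ge1$, the points counted were still unassigned at the end of level $a-1$, and they lie in one $d_{a-1}$-ball of radius $3/8$.

For $s\in S_a$, set

$$F_s=\prod_{j\le a}f_{j,s}^{10J},\qquad p_s=\frac{20JK}{2^a}\ge20J.$$

Then $F_s(s)=1$ and $|F_s|\le1$. If $d_a(t,s)>3/8$, then

$$|F_s(t)|\le(55/64)^{5J}\le2^{-J}=\frac1{2K}.$$

Combining this with (14), we get

$$\sum_{s\in S}\frac{|F_s(t)|}{p_s}\le\begin{cases}\dfrac1{10}+\dfrac1{40J}&\text{for all }t,\\[8pt] \dfrac1{40J}&\text{for }t\notin\Omega.\end{cases} \tag{15}$$

*Step 2: factor the dual polynomial.* Write $E_a$ as a constant times $\prod_{\zeta\in\mathcal Z_a}(1-\bar\zeta z)$, where $|\mathcal Z_a|=L_a$ and copies of $\zeta=0$ fill any missing degree. Then $f_{a,s}\in\mathcal R(\mathcal Z_a)$. Put

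$$E=\prod_aE_a^{2D_a},\qquad\mathcal Z=\sum_a2D_a\mathcal Z_a+(2m-2\ell)\{0\}.$$

Thus $|E|=w$ on the circle and $|\mathcal Z|=2m$.

The Fejér–Riesz theorem gives a scalar polynomial $g$ of degree at most $2m$ with $|g|^2=w^2-|\eta|^2$ on the circle. The function

$$u=\frac1E\begin{pmatrix}z^m\eta\\ g\end{pmatrix}\in\mathcal R(\mathcal Z)$$

then has unit length in $\mathbb C^{r+1}$.

For $s\in S_a$, let $\mathcal Y_s=10J(\mathcal Z_0+\dots+\mathcal Z_a)$, so that $F_s\in\mathcal R(\mathcal Y_s)$. In $\sum_sp_s\mathcal Y_s$, only points of level at least $a$ use $\mathcal Z_a$. The number of copies they use is at most

$$10J\cdot K\cdot\frac{20JK}{2^a}=2D_a.$$

Hence $\mathcal Z=\sum_sp_s\mathcal Y_s+\mathcal Z_*$ for some multiset $\mathcal Z_*$. Fix an order on $S$. By Lemma 2,

$$u=\Big(\prod_{s\in S}U_s\Big)u_*,$$

where $U_s$ is a product of $p_s$ unitary members of $\mathcal R(\mathcal Y_s)$, and $u_*\in\mathcal R(\mathcal Z_*)$ has unit length.

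*Step 3: insert the zeros.* Apply Lemma 3 to each pair $U_s,F_s$ to obtain $Z_s$, and put

$$u_0=\Big(\prod_{s\in S}Z_s\Big)u_*\in\mathcal R(\mathcal Z).$$

This function vanishes on $S$. By (10), (15) and $J\ge2$,

$$|u_0|\le\exp\Big(\frac12+\frac1{16}\Big)<1.8\quad\text{on }\mathbb T.$$

Outside $\Omega$, all $|F_s|\le\frac12$. Since the $U_s$ are unitary, (11) and (15) give there

$$|u-u_0|\le\prod_s\big(1+\|Z_s-U_s\|\big)-1\le e^{1/8}-1<0.14.$$

With (13), it follows that

$$\int|u-u_0|\,d\nu\le0.14+2.8\cdot\frac4{35}<\frac12.$$

Let $\tilde\eta$ be the real part of the first $r$ components of $z^{-m}E(u-u_0)$. Since $E(u-u_0)$ is a polynomial of degree at most $2m$, we have $\tilde\eta\in\mathcal T$. It equals $\eta$ on $S$, and $|\tilde\eta|\le w|u-u_0|$. ∎

### 4.3 Stationary points

**Definition 2** (D-stationary) A feasible $x$ is d-stationary for a penalty $Q$ if every feasible $y$ satisfies

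$$\limsup_{\tau\searrow0}\frac{Q(x+\tau(y-x))-Q(x)}\tau\ge0.$$

Every local minimizer is d-stationary. When directional derivatives exist, this is the notion used in [13].

**Theorem 2** *Assume (2), and let $b=\mathcal F_nx_g$, where $x_g$ has at most $K$ spikes. For every feasible $x\ne x_g$ and every weight $w$ active at $|x|$,*

$$\min_{\mathcal F_ny=b}\int w\,d|y|\le\frac12R(x). \tag{16}$$

*Every minimizer $y$ in (16) satisfies*

$$R\big(x+\tau(y-x)\big)\le\Big(1-\frac\tau2\Big)R(x),\qquad0\le\tau\le1. \tag{17}$$

*Consequently $x_g$ is the only d-stationary point, and the only local minimizer, of (6).*

*Proof* Let $\eta\in\mathcal T$ with $|\eta|\le w$. Apply Lemma 4 with $\sigma=|x|$ and $S=\operatorname{supp}x_g$. The measures $x$ and $x_g$ agree on $\mathcal T$, so

$$\int\eta\cdot dx=\int\eta\cdot dx_g=\int\tilde\eta\cdot dx_g=\int\tilde\eta\cdot dx\le\frac12\int w\,d|x|=\frac12R(x).$$

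Now (3) gives (16). Using the same $w$ in the infimum that defines $R$,

$$R\big((1-\tau)x+\tau y\big)\le(1-\tau)\int w\,d|x|+\tau\int w\,d|y|,$$

which gives (17). By (9), $R(x)>0$, so $x$ is not d-stationary. Also by (9), $x_g$ is a global minimizer. ∎

### 4.4 Convergence and noise

We next convert a small weighted norm into an estimate of the unobserved frequencies. To allow for noise, suppose that

$$b=\mathcal F_n(x_g+e\,dt),\qquad e\in\mathcal T,\quad\|e\|_\infty\le\varepsilon. \tag{18}$$

Thus $e$ is the error in the low-pass image. With $q$ as in (5), put $\Gamma(l)=(22|l|/q)^q$.

**Lemma 5** *Assume (2) and (18), with $\varepsilon\ge0$ and at most $K$ spikes in $x_g$. For every feasible $x$, every $w\in\mathcal W$ and every integer $|l|>m$,*

$$|\hat x(l)-\hat x_g(l)|\le\Gamma(l)\left(\frac{\int w\,d|x|}{\int w\,dt}+\varepsilon\right).$$

*Proof* By the factorizations in Section 4.1, $w=c\prod_{j=1}^{2\ell}|z-\zeta_j|$ on the circle, with $c>0$ and $|\zeta_j|<1$. In particular, $\int w\,dt\le2^{2\ell}c$. Let $\omega_j$ be a point of the circle nearest to $\zeta_j$. Then $|z-\omega_j|\le2|z-\zeta_j|$ on the circle.

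Let $P$ be the monic polynomial of degree $q$ whose roots are the $\omega_j$ and $K$ points of the circle that include the true spikes. Then

$$|P|\le4^q\,\frac w{\int w\,dt}.$$

Put $\kappa=x-x_g-e\,dt$. Since $P$ vanishes on the support of $x_g$, every integer $j$ satisfies

$$\Big|\int z^jP\,d\kappa\Big|\le4^q\left(\frac{\int w\,d|x|}{\int w\,dt}+\varepsilon\right). \tag{19}$$

For $l>m$, divide to get $z^{l+m}=PG+G_0$, with $\deg G_0<q\le2m$. As $\mathcal F_n\kappa=0$, the term $z^{-m}G_0$ integrates to zero against $\kappa$. Hence $\hat\kappa(-l)=\int z^{-m}PG\,d\kappa$.

The coefficients of $G$ are the complete homogeneous symmetric polynomials of degrees $0,\dots,l+m-q$ in the roots of $P$. The roots have modulus one, so the moduli of these coefficients sum to at most

$$\sum_{j=0}^{l+m-q}\binom{j+q-1}{q-1}=\binom{l+m}q\le\Big(\frac{5.5\,l}q\Big)^q.$$

Combine this with (19). Finally, $\hat e(\pm l)=0$, and $\hat\kappa(l)$ is the complex conjugate of $\hat\kappa(-l)$. ∎

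**Theorem 3** *Under the assumptions of Theorem 2, run (7) from any feasible $x^0$. Every iterate satisfies*

$$R(x^k)\le2^{-k}\|x^0\|_1,\qquad|\hat x^k(l)-\hat x_g(l)|\le2^{-k}\,\Gamma(l)\,\|x^0\|_1\quad(|l|>f_c).$$

*In particular, the iteration either stops at $x_g$ or converges to $x_g$ in the sense of distributions.*

*Proof* The first bound is (17) with $\tau=1$. The second follows from Lemma 5 with $\varepsilon=0$ and Lemma 1(a), on taking the infimum over $w$. The coefficients with $|l|\le f_c$ are exact, and $\Gamma$ grows polynomially. This gives convergence against every smooth test function. ∎

**Remarks:** Suppose that $x_g$ lies on a grid of $N>n$ points, as in [13], and that $x^0$ is an $L_1$ minimizer. Apply the inverse discrete Fourier transform to $N$ consecutive coefficients $\hat x^k(l)$ with $|l|\le N/2$. Every grid amplitude is then recovered with error at most $2^{-k}(11N/q)^q\|x_g\|_1$. So $O(K^2\log^3(2K)\log N+\log(1/\delta))$ iterations give error $\delta\|x_g\|_1$, even when opposite spikes occupy adjacent grid points. We do not claim convergence in the $L_1$ norm.

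For noisy data, we use $R_\varepsilon(x)=\rho(|x|+\varepsilon\,dt)$. Its DCA is (7) with $w^k$ active at $|x^k|+\varepsilon\,dt$. Such a weight always exists by Lemma 1(b).

**Theorem 4** *Assume (2) and (18), with $\varepsilon>0$ and at most $K$ spikes in $x_g$.*

*(a) Every d-stationary point $x$ of $R_\varepsilon$ on the feasible set satisfies $|\hat x(l)-\hat x_g(l)|\le4\varepsilon\,\Gamma(l)$ for $|l|>f_c$.*

*(b) Run the DCA for $R_\varepsilon$ from any feasible $x^0$, and stop when $\int w^k\,d|x^k|\le7\varepsilon\int w^k\,dt$. It stops after at most $\log_{4/3}(1+\|x^0\|_1/\varepsilon)$ steps, and the output satisfies $|\hat x^k(l)-\hat x_g(l)|\le8\varepsilon\,\Gamma(l)$ for $|l|>f_c$.*

*Proof* Let $x$ be feasible, and let $w$ be active at $\sigma=|x|+\varepsilon\,dt$. Put $A=\int w\,d|x|$ and $B=\varepsilon\int w\,dt$, so that $R_\varepsilon(x)=A+B$. For $\eta\in\mathcal T$ with $|\eta|\le w$, take $\tilde\eta$ from Lemma 4 with $S=\operatorname{supp}x_g$. Then

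$$\int\eta\cdot dx=\int\tilde\eta\cdot dx-\int\tilde\eta\cdot e\,dt+\int\eta\cdot e\,dt\le\int|\tilde\eta|\,d\sigma+B\le\frac{A+3B}2.$$

By (3), a minimizer $y$ of the weighted problem satisfies $\int w\,d|y|\le(A+3B)/2$. As in the proof of (17),

$$R_\varepsilon\big(x+\tau(y-x)\big)\le R_\varepsilon(x)-\frac\tau2(A-3B),\qquad0\le\tau\le1. \tag{20}$$

A d-stationary point must therefore have $A\le3B$, and Lemma 5 gives (a).

If $A>7B$, then (20) gives $R_\varepsilon(y)\le\frac34R_\varepsilon(x)$. By Lemma 1(a), $R_\varepsilon\ge\varepsilon$ everywhere, and $R_\varepsilon(x^0)\le\|x^0\|_1+\varepsilon$. This bounds the number of steps. At the stopping time $A\le7B$, and Lemma 5 gives (b). ∎

**Remarks:** The exponent $q$ in $\Gamma$ is of order $K^2\log^3K$. The minimax amplification for the amplitudes of $K$ clustered spikes has exponent $2K-1$ in the super-resolution factor [1]. Theorem 4 gives stability at every stationary point, but not an optimal rate.

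## 5 Examples

Both examples are analytical, and both have $r=1$.

### 5.1 Two spikes

Let $x_g=\delta_0-\delta_\Delta$ with $0<\Delta\le1/2$. If $\eta\in\mathcal T$ and $|\eta|\le1$, Bernstein's inequality gives $|\eta(0)-\eta(\Delta)|\le2\pi f_c\Delta$. By (3) and Carathéodory's theorem, there is a feasible $y$ with finitely many spikes and $\|y\|_1\le2\pi\,\mathrm{MSF}$.

Both $L_{1-2}$ and the capped penalty $\sum_j\min\{|c_j|,\alpha\}$ are bounded by the $L_1$ norm. At $x_g$ they equal $2-\sqrt2$ and $2\alpha$ respectively, for $\alpha\le1$. Thus $x_g$ is not a global minimizer of $L_{1-2}$ when $\mathrm{MSF}<0.09$, nor of capped $L_1$ when $\mathrm{MSF}<\alpha/\pi$. This holds for every $f_c$. In contrast, Theorem 2 applies to every $\Delta$ once (2) holds with $K=2$.

### 5.2 A cluster that imitates a comb

Let $\mathcal V$ be any family of positive trigonometric polynomials of degree at most $f_c$ such that

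$$1\in\mathcal V,\qquad\int w\,dt\ge1\quad\text{for all }w\in\mathcal V, \tag{21}$$

and put $R_{\mathcal V}(x)=\inf_{w\in\mathcal V}\int w\,d|x|$.

Every translation invariant family of such polynomials with a nonzero penalty can be brought to this form. Rescale it so that the infimum of the means is one, and adjoin the constant 1. Averaging over translates shows that adjoining the constant does not change the penalty.

**Theorem 5** *For all integers $f_c\ge1$ and $p\ge2$, there are a signal $x_g$ with at most $4p\sqrt{f_c}+1$ spikes and a measure $x\ne x_g$ with the same data $b$ that have the following property. For every $\mathcal V$ as above, the weight $w\equiv1$ attains $R_{\mathcal V}(x)$, and*

$$\min_{\mathcal F_ny=b}\|y\|_1\ge\frac{R_{\mathcal V}(x)}{1+4^{1-p}}.$$

*In particular, no such penalty satisfies (16) for all signals with at most $K$ spikes when $K\ge8\sqrt{f_c}+1$.*

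*Proof* Put $c=\lceil2\sqrt m\,\rceil$ and $\delta=4^{1-p}$. The formula

$$P(\sin^2\theta)=\Big(\frac{\sin c\theta}{c\sin\theta}\Big)^2$$

defines a polynomial of degree $c-1$, with $P(0)=1$ and $0\le P(\xi)\le1/(c^2\xi)$ on $(0,1]$. There is a real measure $x_g$ on the points $j/(4m)$, $|j|\le p(c-1)$, such that

$$\hat x_g(k)=P\Big(\cos\frac{\pi k}{2m}\Big)^p.$$

It has at most $4p\sqrt m+1$ spikes, and $\hat x_g(\pm m)=1$.

For $|k|<m$ we have $\cos(\pi k/2m)\ge(m-|k|)/m$, so $|\hat x_g(k)|\le(4(m-|k|))^{-p}$. Hence the real polynomial $g=\sum_{|k|<m}\hat x_g(k)z^k$ satisfies $|g|\le\delta$.

Let $\mu_\theta$ be the uniform probability measure on the $2m$ points $\theta+j/(2m)$. It integrates trigonometric polynomials of degree less than $2m$ exactly. Define

$$x=\frac1{2m}\sum_{j=0}^{2m-1}(-1)^j\delta_{j/(2m)}+\frac{\delta+g}2\,\mu_{1/(16m)}-\frac{\delta-g}2\,\mu_{1/(8m)}.$$

The first term has Fourier coefficients 1 at $\pm m$ and 0 at $|k|<m$. Therefore $\mathcal F_nx=\mathcal F_nx_g$. Also $x\ne x_g$, because $x$ has mass outside the points $j/(4m)$.

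The three terms have disjoint supports, so $\mathcal F_n|x|=(1+\delta)\mathcal F_n(dt)$. Thus $\int w\,d|x|=(1+\delta)\int w\,dt$ for every $w\in\mathcal V$. By (21), $R_{\mathcal V}(x)=1+\delta$, and this value is attained at $w\equiv1$. Every feasible $y$ has $\|y\|_1\ge|\hat y(m)|=1$, which proves the inequality. The last assertion is the case $p=2$. ∎

**Remarks:** Theorem 5 limits the uniform descent inequality. It does not show that exact spurious stationary points must appear for larger $K$.

## 6 Conclusions

For at most $K$ point sources on the circle, exact data and $f_c\ge CK^2\log^3(2K)$, a single nonconvex $L_1$ based penalty on measures has the ground truth as its only d-stationary point, at every separation. Its exactly solved DCA converges in the sense of distributions from every feasible start, at a rate independent of the signal. The stationary points of a regularized version are stable under noise. Among translation invariant penalties with band-limited weights, the cutoff needed for the descent inequality is optimal up to the factor $\log^3K$.

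The constants are large, and we have not studied the numerical cost of the subproblems. It remains open whether comparable results hold when the iterates are confined to a fixed grid, when the sources lie in two dimensions, or with minimax noise amplification.
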